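# Sharp List Matching Lemmas for Coupling without Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

The list matching lemma of Rowan, Phan and Khisti bounds the probability that a target sample is missing from a list of $K$ proposals, when the parties share randomness but cannot communicate. At likelihood ratio $r$ their bound is $1/(1+Kr)$. For i.i.d. proposals, Poisson sampling is known to improve it to $(1+r)^{-K}$.

We give an i.i.d. scheme that is strictly better than Poisson sampling for every pair of distinct distributions with the same support and every $K\ge2$. We also prove that the optimal worst-case matching probability at total variation distance at most $\delta$ is $(1-\delta)\bigl(1-(\delta/(1+\delta))^K\bigr)$.

We then treat $K$ separate samplers, each knowing only its own proposal distribution. As $K\to\infty$, the optimal error is $\psi(Kr)+o(1)$ for an explicit function $\psi$. It satisfies $\psi(x)<1/(1+x)$ and $\ln\psi(x)\sim-\pi\sqrt{x/3}$. For fixed $r$, the optimal error is $e^{-\Theta(\sqrt K)}$. When the ratios are arbitrary and unknown, we improve the competitive ratio against couplings with communication from $1/(K+1)$ to the optimal $(1+o(1))\ln\ln K/\ln K$.

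## 1 Introduction

Suppose Bob samples $Y$ from a distribution $q$ on $\Omega=\{1,\dots,N\}$, while Alice draws i.i.d. samples $X^{(1)},\dots,X^{(K)}$ from $p$. Neither knows the other's distribution, but they share random numbers. They *match* if Bob's sample is in Alice's list. For $q_j>0$, write
$$
\mathrm{err}_j=\Pr\bigl[Y\notin\{X^{(1)},\dots,X^{(K)}\}\mid Y=j\bigr],
$$
and when also $p_j>0$, put
$$
c_j=\sum_i\Bigl(\frac{q_j}{p_j}p_i-q_i\Bigr)_+\le\frac{q_j}{p_j}.
$$

Rowan, Phan and Khisti [11] introduced Gumbel-max list sampling (GLS) for this problem. Both parts of their list matching lemma (LML) come from the inequality
$$
\mathrm{err}_j\le\frac{c_j}{K+c_j}\le\frac1{1+Kp_j/q_j}.\tag{1}
$$

GLS also works when each $X^{(k)}$ is drawn by a separate sampler who knows only its own distribution $p^{(k)}$. This is what its application to compression requires. With $r_k=p^{(k)}_j/q_j$, the lemma then reads [11, Theorem 2]
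$$
1-\mathrm{err}_j\ge\sum_{k=1}^K\frac{r_k}{1+Kr_k}.\tag{2}
$$

For a single $p$, the Poisson scheme of Li and Anantharam [7] has $\mathrm{err}_j=(c_j/(1+c_j))^K$. Liu, Wan, Gao and Gündüz [8] used that scheme to improve on the LML. We ask whether one can do better still, and what the limits are in both settings. Our contributions are:

1. We give an i.i.d. list sampler that is never worse than the Poisson scheme and is strictly better whenever $p\ne q$ have the same support (Theorem 1).
2. We determine the optimal worst-case matching probability for every $K$, in terms of either the likelihood ratio or the total variation distance (Theorems 1 and 2).
3. For separate samplers, we find the exact limiting error curve and the order of the error exponent (Theorems 3 and 4). We also find the optimal competitive ratio with its leading constant (Theorem 5).
4. For lossy compression of finite-alphabet sources with $K$ decoders, we reduce the error bound of [11] from order $1/K$ to $e^{-\Omega(\sqrt K)}$ (Proposition 2).

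## 2 Related work

**Coordinated sampling.** For $K=1$, Gumbel-max sampling matches with probability at least $(1-\delta)/(1+\delta)$ at total variation distance $\delta$ [2]. Bavarian et al. [1] proved that this is optimal in the worst case. Our converses extend their idea of giving the parties random sets and comparing with the rule that selects the smallest element. We know of no earlier matching converse for $K>1$. With communication and dependent proposals, Phan et al. [10] showed that the optimal matching probability is $\sum_j\min\{q_j,\sum_kp_j^{(k)}\}$.

**Lists of proposals.** The closest work on i.i.d. lists is [7, 8], and Lemma 1 below is the calculation behind the generalized Poisson matching lemma of [7]. Sampling without replacement produces a different list law. It was studied by Kobus and Gündüz [5] and by Yi, Fu and Wang [14], who computed its exact acceptance probability. Theorem 2 covers those schemes too.

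**Separate samplers.** A Poisson-process version of GLS appears in [12]. Liu et al. defer an extension to non-identical proposals to their Appendix B.4, with which we have not compared our schemes.

Our constructions use several older ideas. These are sampling from points under the graph of a distribution [3], a random version of Kakutani's splitting [4], and independent random choices in uncoordinated search [6]. The profile $H$ in Section 4 was suggested by the convex minimization results of Wang and Wang [13].

## 3 Threshold race sampling

Let the shared randomness be independent unit-rate Poisson processes $\Pi_1,\dots,\Pi_N$ on $(0,\infty)$, and let $S_i=\min\Pi_i$. In the *$p$-race*, a point $v\in\Pi_i$ has label $i$ and arrives at time $v/p_i$. The successive labels are i.i.d. with law $p$.

Bob takes the first arrival of the $q$-race, so $Y=\arg\min_iS_i/q_i$. In the Poisson scheme, Alice takes the first $K$ arrivals of the $p$-race.

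As a motivating example, let $K=2$, $p=(\frac12,\frac12)$ and $q=(\frac14,\frac34)$. The LML bounds the total failure probability by $3/20$, and the Poisson scheme fails with probability $1/12$. Independence forces Alice to repeat her first symbol half the time, but she may choose when. If she repeats it exactly when the other symbol is more than $2\ln2$ behind in her race, the failure probability falls to $1/16$.

For general $K\ge2$, *threshold race sampling* (TRS) is as follows.

1. Bob selects $Y=\arg\min_iS_i/q_i$.
2. Alice takes $X^{(1)},\dots,X^{(K-1)}$ from the first $K-1$ arrivals of the $p$-race. Let $T$ be the last of these arrival times, $D$ the set of labels seen, and $P=p(D)$.
3. If $P<1$, let $I$ be the first label outside $D$ to arrive, at time $T+g$. If $g\le g_0:=\ln(1/P)/(1-P)$, Alice sets $X^{(K)}=I$. In all other cases she draws $X^{(K)}$ afresh from $p(\cdot\mid D)$.

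The proofs for this section and the next are in the appendix.

**Proposition 1.** *Under TRS, $Y\sim q$ and $X^{(1)},\dots,X^{(K)}$ are i.i.d. with law $p$.*

**Theorem 1 (Improved list matching lemma).** *If $p_j,q_j>0$, then TRS satisfies*
$$
\mathrm{err}_j\le\Bigl(\frac{c_j}{1+c_j}\Bigr)^K\le\Bigl(1+\frac{p_j}{q_j}\Bigr)^{-K}.\tag{3}
$$
*The middle term is the exact error of the Poisson scheme. The first inequality is strict if $p_i/q_i>p_j/q_j$ for some $i$ with $q_i>0$. Moreover, for all $p,q$, with $\delta=d_{\rm TV}(p,q)$,*
$$
\Pr[\mathrm{match}]\ge m_K(\delta):=(1-\delta)\Bigl(1-\Bigl(\frac\delta{1+\delta}\Bigr)^K\Bigr).\tag{4}
$$

Since $(1+1/c)^K\ge1+K/c$, inequality (3) implies (1). The proof of (4) applies to the Poisson scheme as well, including when $K=1$. The next theorem shows that neither worst-case guarantee can be improved.

**Theorem 2 (Converse).** *Fix $K\ge1$, $r>0$, $\delta\in(0,1)$ and $\epsilon>0$, and let $N$ be sufficiently large. Consider any communication-free scheme in which $Y\sim q$ and Alice lists at most $K$ elements of the support of $p$. Then:*

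1. *some $p,q,j$ with $p_j\ge rq_j>0$ have $\mathrm{err}_j\ge(1+r)^{-K}-\epsilon$;*
2. *some $p,q$ with $d_{\rm TV}(p,q)\le\delta$ have $\Pr[\mathrm{match}]\le m_K(\delta)+\epsilon$.*

**Remark 1.** Theorem 2 assumes nothing about the law of Alice's list. Dependent proposals and sampling without replacement therefore give no worst-case advantage on large alphabets.

## 4 List matching with separate samplers

### 4.1 Problem setup

In a *separate scheme*, $Y\sim q$ is computed from $q$ and the shared randomness. Each $X^{(k)}\sim p^{(k)}$ is computed from $k$, $p^{(k)}$ and the shared randomness. The $X^{(k)}$ need not be independent.

Let $\varepsilon_K(r)$ be the infimum of all $\varepsilon$ with the following property. On every finite alphabet, some separate scheme has $\mathrm{err}_j\le\varepsilon$ for all inputs and all $j$ with $\min_kr_k\ge r$. By (2), $\varepsilon_K(r)\le1/(1+Kr)$.

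The Poisson scheme does not carry over directly. If sampler $k$ takes the $k$th arrival of its own race, then Bob's point can rank second for sampler 1 and first for sampler 2, and both miss it.

### 4.2 The optimal error curve

Put
$$
f(y)=\frac1{e^y-1},\qquad G(y)=\int_y^\infty f(u)\,du=-\ln(1-e^{-y}).
$$
The function $G$ is its own inverse. For $x>0$, define $h=h(x)>0$ by
$$
\frac{h^2}2=x\int_0^hyf(y)\,dy.\tag{5}
$$
The root is unique, because (5) says $2x\int_0^1uf(hu)\,du=1$ and this integral decreases strictly from $\infty$ to $0$ as $h$ grows. Set $z=1-e^{-h}$ and
$$
\psi(x)=\frac{1-z^{1+x}}{1+x}+he^{-h}z^x.
$$

**Theorem 3 (Optimal lemma for separate samplers).** *For all $K\ge1$ and $r>0$, we have $\varepsilon_K(r)\ge\psi(Kr)$. Conversely,*
$$
\lim_{K\to\infty}\ \sup_{r>0}\ \bigl(\varepsilon_K(r)-\psi(Kr)\bigr)=0.
$$
*Furthermore, $\psi(x)<1/(1+x)$ for all $x>0$, and $\psi(x)\sim\pi\sqrt{x/3}\,e^{-\pi\sqrt{x/3}}$ as $x\to\infty$.*

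| $x=Kr$ | $1$ | $10$ | $100$ |
|---|---|---|---|
| LML bound $1/(1+x)$ | $0.500$ | $0.091$ | $9.9\times10^{-3}$ |
| Optimal limit $\psi(x)$ | $0.475$ | $0.022$ | $2.5\times10^{-7}$ |

To describe the scheme, let $x=Kr$, $s=xG(h)$ and
$$
H(t)=\begin{cases}G(t/x),&0<t\le s,\\(s+h-t)_+,&t>s.\end{cases}
$$
Let $\nu$ be the measure on $(0,h]$ with $\nu([y,h])=xf(y)$. By (5) and Fubini's theorem, $(\theta/h)^2\nu(d\theta)$ is a probability measure.

1. Generate a shared unit-intensity Poisson process of points $(i,v,t)\in\Omega\times(0,\infty)^2$. Mark the points independently as in steps 2 and 3.
2. Give each point with $t<s+h$ one *piece* of length $H(t)$. If $t>s$, draw $\theta$ from $(\theta/h)^2\nu(d\theta)$. Then repeatedly break pieces longer than $\theta$ at uniform positions until no such piece remains.
3. Give every piece an independent uniform *owner* in $\{1,\dots,K\}$.
4. Among the points with $v\le q_i$, Bob takes the one with least $t$ and outputs its label $i$.
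5. Sampler $k$ *sees* the points with $v\le p_i^{(k)}/r$. Among these it takes the point carrying the longest piece that it owns, and outputs its label. If it owns no such piece, it uses the visible point with least $t$.

The proof shows that the owner of a piece of length $y$ on Bob's point misses that point with probability at most $e^{-y}$. For large $K$ the different owners face almost disjoint sets of competitors, so these probabilities multiply to $e^{-H(t)}$.

### 4.3 A bound for finite $K$

A simpler scheme gives an explicit bound. Fix $M>0$ and define a distribution on the positive integers by
$$
w_m=\int_{m-1}^m\frac2M\Bigl(1-\frac yM\Bigr)_+dy.
$$
Bob acts as in Section 3. Each sampler independently draws a rank from $w$ and outputs the label at that rank in its own race.

**Theorem 4.** *Suppose at least $n\ge1$ of the ratios $r_k$ are at least $r>0$. With $\lambda=\ln(1+r)$ and $\kappa=\sinh(\lambda/2)/(\lambda/2)$, this scheme satisfies*
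$$
\mathrm{err}_j\le\kappa(1+\lambda M)\,e^{-\min\{\lambda M,\,2n/M\}}.
$$
*In particular, taking $n=K$ and $M=\sqrt{2K/\lambda}$,*
$$
\varepsilon_K(r)\le\kappa\bigl(1+\sqrt{2K\lambda}\bigr)e^{-\sqrt{2K\lambda}}.
$$

Together with Theorem 3, this gives $\varepsilon_K(r)=e^{-\Theta(\sqrt K)}$ for each fixed $r$. The choice $M=\sqrt{2K}$ attains this order without knowledge of $r$.

### 4.4 Arbitrary likelihood ratios

Even with communication, $1-\mathrm{err}_j\le\min\{1,\sum_kr_k\}$. Let $\rho_K$ be the supremum of all $\rho$ such that, on every finite alphabet, some separate scheme satisfies
$$
1-\mathrm{err}_j\ge\rho\min\Bigl\{1,\sum_kr_k\Bigr\}
$$
for all inputs and all $j$. Bound (2) gives only $\rho=1/(K+1)$, its worst case being the ratios $(1,0,\dots,0)$.

**Theorem 5.** *As $K\to\infty$,*
$$
\rho_K=(1+o(1))\frac{\ln\ln K}{\ln K}.
$$

## 5 Application to lossy compression with side information

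### 5.1 Bound on the error probability

In the setting of [11], an encoder observes a source $A$, samples $W\sim p_{W|A}$ from a finite alphabet, and broadcasts one of $L_{\max}$ messages. Decoder $k$ also observes side information $T_k\sim p_{T|A}$. An error occurs if no decoder recovers $W$. Put
$$
R_k=L_{\max}\frac{p_{W|T}(W\mid T_k)}{p_{W|A}(W\mid A)}.
$$
The error bound in [11, Proposition 4] is $\mathrm E[(1+KR_1)^{-1}]$.

**Proposition 2.** *For every $r>0$ and $1\le n\le K$, with $\lambda,\kappa$ as in Theorem 4, some code with shared randomness has error probability at most*
$$
\Pr\bigl[\#\{k:R_k\ge r\}<n\bigr]+\kappa\bigl(1+\sqrt{2n\lambda}\bigr)e^{-\sqrt{2n\lambda}}.
$$

*Proof.* Apply Theorem 4 with $M=\sqrt{2n/\lambda}$ to the alphabet of pairs $(w,\ell)$. The encoder samples from $p_{W|A}(w\mid a)/L_{\max}$ and sends $\ell$. Decoder $k$ uses the distribution $p_{W|T}(w'\mid t_k)\mathbf 1\{\ell'=\ell\}$.

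Condition on the source and side information, which are independent of the shared randomness. On the event $Y=(w,\ell)$, the decoders use a fixed tuple of distributions whose ratios at $(w,\ell)$ are the $R_k$. Apply the theorem to that tuple and average. ∎

If all alphabets are finite, the $R_k$ are almost surely bounded below by a positive constant. The error is then $e^{-\Omega(\sqrt K)}$ at any fixed rate.

### 5.2 Limitations

The converses use large alphabets and concern the coupling problem. They do not establish optimality for a particular source. The schemes of Section 4 give up the independence of proposals that GLS has, although the compression problem does not need it. They also need not improve on (2) for small $K$ or for every vector of ratios. The scheme of Theorem 3 requires a known lower bound $r$.

## 6 Conclusion

We determined the optimal worst-case list matching probability for one proposal distribution and improved the Poisson scheme on individual instances. For separate samplers, we found the limiting error curve and the asymptotic competitive ratio. The constant in the exponent of $\varepsilon_K(r)=e^{-\Theta(\sqrt K)}$ remains open for fixed $r$. Our results place it between $\sqrt{2\ln(1+r)}$ and $\pi\sqrt{r/3}$.

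## Appendix A: Proofs

### A.1 Proof of Proposition 1 and Theorem 1

Let $\tau=S_Y/q_Y$. Then $Y\sim q$, and $\tau\sim\mathrm{Exp}(1)$ is independent of $Y$. Given $(Y,\tau)$, the points other than Bob's form independent unit-rate processes on the intervals $(\tau q_i,\infty)$.

**Lemma 1** ([7]). *Let $p_j,q_j>0$. The rank $R$ of Bob's point in the $p$-race satisfies*
$$
\Pr[R>m\mid Y=j]=\Bigl(\frac{c_j}{1+c_j}\Bigr)^m\le\Bigl(1+\frac{p_j}{q_j}\Bigr)^{-m}\qquad(m\ge1).
$$

*Proof.* The points of label $i$ that precede Bob's lie in $(\tau q_i,\tau p_iq_j/p_j)$. Given $\tau$, their total number is Poisson with mean $\tau c_j$. Averaging over $\tau$ gives the stated geometric law. ∎

Bob's point is the first with its label, so the case $m=K$ is the exact error of the Poisson scheme.

**Distributions.** Condition on the first $K-1$ arrivals and their times. If $P=1$, then $X^{(K)}\sim p$ directly. Otherwise, by memorylessness, $g$ is exponential with rate $1-P$ and is independent of $I\sim p(\cdot\mid D^c)$. Since $\Pr[g\le g_0]=1-P$, the conditional law of $X^{(K)}$ is again $p$. This proves Proposition 1.

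**Comparison with the Poisson scheme.** Keep this conditioning and let $r=p_j/q_j$. If $j\in D$, both schemes list $j$. If $j\notin D$, either scheme can list $j$ only when $I=j$.

Given $I=j$ and $g$, we have $S_j=p_j(T+g)$. The variables $S_i-p_i(T+g)$ for the other $i\notin D$ are independent $\mathrm{Exp}(1)$, while the $S_i$ with $i\in D$ are already known. The conditional probability of $Y=j$ is therefore
$$
V(g)=\prod_{i\in D}\mathbf 1\{S_i>rq_i(T+g)\}\prod_{i\notin D}e^{-(T+g)(rq_i-p_i)_+},
$$
which is nonincreasing in $g$.

The Poisson scheme lists $I$ exactly when no label of $D$ arrives in $(T,T+g)$. Given $g$, this has probability $e^{-Pg}$, independently of all the $S_i$. TRS lists $I$ exactly when $g\le g_0$.

The difference $\Delta(g)=\mathbf 1\{g\le g_0\}-e^{-Pg}$ has mean zero, since both terms have mean $1-P$. Given $I=j$, the gain of TRS in the probability of matching at $j$ is thus
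$$
\mathrm E[\Delta(g)V(g)]=\mathrm E\bigl[\Delta(g)\,(V(g)-V(g_0))\bigr]\ge0,
$$
because the two factors never have opposite signs. This proves (3).

The gain is positive unless $V$ is almost everywhere constant. Suppose $p_i>rq_i>0$. With positive probability, the first $K-1$ arrivals all have label $i$ and $rq_iT<S_i$. On that event $V$ is positive near $0$ and vanishes for large $g$. This proves strictness.

**Total variation.** For $p_j,q_j>0$, let $\theta_j=\min\{1,p_j/q_j\}$. Then
$$
1+c_j\le1+\sum_i(p_i/\theta_j-q_i)_+\le\delta+1/\theta_j\le(1+\delta)/\theta_j.
$$
The function $\phi(y)=1-(1-y)^K$ is increasing and concave on $[0,1]$, with $\phi(0)=0$. Hence
$$
1-\mathrm{err}_j\ge\phi\Bigl(\frac1{1+c_j}\Bigr)\ge\theta_j\,\phi\Bigl(\frac1{1+\delta}\Bigr).
$$
Multiplying by $q_j$ and using $\sum_jq_j\theta_j=1-\delta$ gives (4). ∎

### A.2 Proof of Theorem 2

All the converses use the following lemma.

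**Lemma 2.** *Let $A$ be a uniform $a$-subset of $\Omega$. Let $F$ be a deterministic rule with $F(A)\subseteq A$ and $|F(A)|\le m$, and put $\alpha(u)=\Pr[u\in F(A)\mid u\in A]$. Let $\alpha^*$ be the corresponding vector for the rule that selects the $m$ smallest elements. Then $\alpha^*$ is nonincreasing, and:*

*(i) $\sum_u\omega_u\alpha(u)\le\sum_u\omega_u^\downarrow\alpha^*(u)$ for all nonnegative weights $\omega$, where $\omega^\downarrow$ is their decreasing rearrangement;*

*(ii) $\sum_u\phi(\alpha(u))\le\sum_u\phi(\alpha^*(u))$ for every nondecreasing convex $\phi$.*

*Proof.* Given $u\in A$, the number of smaller elements of $A$ increases stochastically with $u$. So $\alpha^*$ is nonincreasing. For every $U\subseteq\Omega$,
$$
\frac aN\sum_{u\in U}\alpha(u)=\mathrm E|F(A)\cap U|\le\mathrm E\min\{m,|A\cap U|\}=\frac aN\sum_{u\le|U|}\alpha^*(u).
$$
Thus $\alpha^*$ weakly majorizes $\alpha$. Summation by parts gives (i), and (ii) is the standard convex-function inequality for weak majorization [9]. ∎

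**Planted inputs.** Choose $J\in\Omega$ uniformly. Given $J$, choose independently a uniform $a$-set $A$ and a uniform $b$-set $B$, both containing $J$. Let $p$ and $q$ be uniform on $A$ and $B$. Then $p_J/q_J=b/a$ and $q_J=1/b$, so
$$
\mathrm E[1-\mathrm{err}_J]=b\Pr[Y=J,\ J\text{ is listed}].
$$
Fix all of the scheme's randomness. Almost surely this gives deterministic rules whose outputs lie in the respective supports. The right side becomes
$$
\sum_u\Pr[Y=u]\,\Pr[u\text{ is listed}\mid J=u].\tag{6}
$$
The same formula holds for separate samplers, provided their inputs are independent of $B$ given $J$.

**Part 1.** Two applications of Lemma 2(i) show that (6) is largest when $Y=\min B$ and Alice lists the $K$ smallest elements of $A$.

More generally, suppose she lists the $m$ smallest, with $m<a$. Then (6) is the probability that $\min B$ is preceded by fewer than $m$ elements of a uniform $(a-1)$-subset of the other symbols. As $N\to\infty$, that subset is disjoint from $B$ with probability tending to one. Given disjointness, the two sets are uniformly interleaved. So (6) tends to
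$$
1-\prod_{i=0}^{m-1}\frac{a-1-i}{a+b-1-i}.\tag{7}
$$
Take $m=K$, $b=\lceil ra\rceil$ and $a$ large. The product approaches $(1+r)^{-K}$, and some input has error at least the average.

**Part 2.** Fix $0<d<\delta$. Now let $A,B$ be independent uniform subsets of size $\lfloor(1-d)N\rfloor$. The distance between their uniform distributions tends to $d$ in probability. For fixed randomness the matching probability is $\sum_u\Pr[Y=u]\Pr[u\text{ is listed}]$, which the smallest-element rules again maximize.

As $N\to\infty$, the memberships of $1,2,\dots$ in $A$ and $B$ become independent Bernoulli$(1-d)$ variables. In this limit, each successive element of $A\cup B$ lies outside $B$ with probability $d/(1+d)$. Independently of the elements before it, $\min B$ lies in $A$ with probability $1-d$. The matching probability of the smallest-element rules therefore tends to $m_K(d)$.

Inputs at distance above $\delta$ have vanishing probability. Taking $d$ close to $\delta$ finishes the proof. ∎

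### A.3 Proof of Theorem 3

**Properties of $\psi$.** Put $L=s+h$, so that $e^{-s}=z^x$ and $e^{-L}=z^x(1-z)$. Direct integration gives
$$
\psi(x)=\int_0^\infty e^{-t-H(t)}dt,\qquad\frac1{1+x}=\int_0^\infty e^{-t-G(t/x)}dt.\tag{8}
$$
Substituting $t=xG(y)$ and using (5),
$$
\int_s^\infty G(t/x)\,dt=\frac{h^2}2=\int_s^\infty H(t)\,dt.\tag{9}
$$
For $t>s$, the value $H(t)$ is the unique minimizer of $e^{-t-y}+e^{-L}y$ over $y\ge0$. Compare it with $y=G(t/x)$, which differs from $H(t)$ for $t>L$, and integrate. By (8) and (9), $\psi(x)<1/(1+x)$.

As $x\to\infty$, we have $h\to\infty$. Since $\int_0^\infty yf(y)\,dy=\pi^2/6$, equation (5) gives $h^2=\pi^2x/3-O(xhe^{-h})$. Hence $h=\pi\sqrt{x/3}+o(1)$ and $z^x\to1$. The first term in the definition of $\psi$ is at most $e^{-h}$, so $\psi(x)\sim he^{-h}$. Also, $\psi$ is continuous and $\psi(0+)=1$.

**The law of the pieces.** Consider one point marked as in step 2 of Section 4.2.

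**Lemma 3.** *The breaking procedure terminates almost surely, and for every $y>0$,*
$$
\int_0^\infty\mathrm E\bigl[\text{number of pieces of length}\ge y\text{ on a point at time }t\bigr]\,dt=xG(y).
$$

*Proof.* It suffices to show that the lengths have intensity $xf(y)\,dy$. The substitution $t=xG(y)$ shows that the times $t\le s$ supply this intensity on $[h,\infty)$.

For $s<t<L$, first fix $\theta$. Breaking a piece of length $\ell\in(\theta,h]$ produces finished pieces with constant intensity $2/\ell$ on $(0,\theta]$. Summing over all breaks, the finished pieces from an initial piece longer than $\theta$ have a constant intensity on $(0,\theta]$. This constant is finite because their total length is at most $h$. It is also at least $2/h$ times the expected number of breaks, which proves termination.

Initial pieces of length at most $\theta$ are left unbroken. After integration over $t$, they contribute intensity $1$ on $(0,\theta]$. The total intensity is therefore constant on $(0,\theta]$. It equals $h^2/\theta^2$, since the integrated length is $h^2/2$.

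Averaging over $\theta$ gives intensity $\nu([y,h])=xf(y)$ at each $y\le h$. ∎

**Achievability.** The points seen by sampler $k$ occur at rate $1/r$ in $t$. Their labels are i.i.d. with law $p^{(k)}$ and are independent of their times and marks. The selection uses only times and marks, and ties have probability zero. Thus $X^{(k)}\sim p^{(k)}$, and likewise $Y\sim q$.

Condition on $Y=j$, where $\min_kr_k\ge r$. Every sampler sees Bob's point, since $q_j\le p_j^{(k)}/r$. Its time $\tau$ is $\mathrm{Exp}(1)$, and its marks have the law prescribed at time $\tau$. Given these, the other points form the original Poisson process with the region $\{v\le q_i,\ t<\tau\}$ removed.

Suppose $\tau<L$. Let $y_1,\dots,y_n$ be the lengths of the pieces on Bob's point, and let $y=\min_ly_l$. Their owners $k_1,\dots,k_n$ are distinct except with probability at most $n^2/K$. Condition on the lengths and on distinct owners.

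Let $C_l$ be the region of marked points that are seen by $k_l$ and carry a piece of length at least $y_l$ owned by $k_l$. A miss requires every $C_l$ to contain a point other than Bob's. By Lemma 3, the mean number of such points in $C_l$ is at most
$$
\frac1r\cdot\frac1K\cdot xG(y_l)=G(y_l).
$$

A point with several pieces has $t\in(s,L)$ and carries at most $h/y$ pieces of length at least $y$. For $l\ne m$, the mean number of points in $C_l\cap C_m$ is therefore at most
$$
\frac hr\Bigl(\frac h{yK}\Bigr)^2=\frac{h^3}{xy^2K}.
$$

If no point lies in two regions, a miss requires each of the disjoint regions $C_l\setminus\bigcup_{m\ne l}C_m$ to be occupied. These occupancy events are independent, so they all occur with probability at most
$$
\prod_l\bigl(1-e^{-G(y_l)}\bigr)=\prod_le^{-y_l}=e^{-H(\tau)}.
$$
For $\tau\ge L$, the bound $e^{-H(\tau)}=1$ is trivial. Averaging and using (8),
$$
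\varepsilon_K(x/K)\le\psi(x)+\mathrm E\Bigl[\mathbf 1\{\tau<L\}\min\Bigl\{1,\frac{n^2}K\Bigl(1+\frac{h^3}{xy^2}\Bigr)\Bigr\}\Bigr].
$$
The law of $(\tau,n,y)$ depends only on $x$. For fixed $x$, the last term tends to zero by dominated convergence.

**A dual inequality.** Define $\Gamma$ on $[0,1]$ by $\Gamma(0)=0$ and
$$
\Gamma'(\alpha)=\begin{cases}e^{-L}/(1-\alpha),&\alpha\le z,\\ \alpha^x,&\alpha\ge z.\end{cases}
$$
The two formulas agree at $z$, so $\Gamma$ is increasing and convex.

Let $\gamma(y)=\Gamma(1-e^{-y})$. Its derivative is $e^{-L}$ on $[0,h]$. Beyond $h$ it is $\alpha^x(1-\alpha)$, where $\alpha=1-e^{-y}\ge z$. Equation (5) implies $xf(h)\le1$, that is, $z\ge x/(1+x)$. Hence $\gamma'$ is nonincreasing, and $\gamma$ is concave and subadditive.

Put $\Phi(\beta)=\max_{0\le\alpha\le1}(\alpha\beta-\Gamma(\alpha))$, which is nonnegative, nondecreasing and convex. Subadditivity of $\gamma$ gives, for all $\beta,\alpha_1,\dots,\alpha_K\in[0,1]$,
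$$
\beta\Bigl(1-\prod_k(1-\alpha_k)\Bigr)\le\Phi(\beta)+\sum_k\Gamma(\alpha_k).\tag{10}
$$

Write $\mathcal I(\phi)=\int_0^\infty\phi(e^{-t})\,dt$. At $\beta=e^{-t}$, the maximum defining $\Phi$ is attained at $\alpha=1-e^{-H(t)}$. Indeed, this $\alpha$ has $\Gamma'(\alpha)=e^{-t}$ when $t<L$, while $\Gamma'(0)\ge e^{-t}$ when $t\ge L$. Thus
$$
\mathcal I(\Phi)=1-\psi(x)-\int_0^\infty\gamma(H(t))\,dt.
$$
By (9) and the linearity of $\gamma$ on $[0,h]$, the last integral equals $\int_0^\infty\gamma(G(t/x))\,dt=x\mathcal I(\Gamma)$. Therefore
$$
\mathcal I(\Phi)+x\mathcal I(\Gamma)=1-\psi(x).\tag{11}
$$

**Converse.** Use the planted inputs of A.2 with $b=\lceil ra\rceil$ and $a,b\ge2$. This time give each sampler its own $a$-set $A_k\ni J$, chosen independently given $J$. Fix the scheme's randomness and put
$$
\beta(u)=\Pr[Y=u\mid u\in B],\qquad\alpha_k(u)=\Pr[X^{(k)}=u\mid u\in A_k].
$$
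Then (6) equals
$$
\frac bN\sum_u\beta(u)\Bigl(1-\prod_k(1-\alpha_k(u))\Bigr).
$$

For the smallest-element rule on $b$-sets,
$$
\beta^*(u)=\binom{N-u}{b-1}\Big/\binom{N-1}{b-1}\le e^{-(u-1)(b-1)/(N-1)}.
$$
Lemma 2(ii) and comparison with an integral give $\sum_u\Phi(\beta(u))\le\Phi(1)+\frac{N-1}{b-1}\mathcal I(\Phi)$. The same argument applies to $\Gamma$ and each $\alpha_k$, with $a$ in place of $b$. By (10), expression (6) is at most
$$
\frac bN\bigl(\Phi(1)+K\Gamma(1)\bigr)+\frac b{b-1}\mathcal I(\Phi)+\frac{Kb}{a-1}\mathcal I(\Gamma).
$$
Let $N\to\infty$ and then $a\to\infty$. By (11), the limit is $1-\psi(Kr)$. This proves $\varepsilon_K(r)\ge\psi(Kr)$.

**Uniformity.** The functions $x\mapsto\varepsilon_K(x/K)$ are nonincreasing and take values in $[0,1]$. They converge pointwise to $\psi$, which is continuous with limits $1$ at zero and $0$ at infinity. The convergence is therefore uniform. ∎

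### A.4 Proof of Theorem 4

The label at any fixed rank of the $p^{(k)}$-race has law $p^{(k)}$, so the marginals are correct.

Condition on $Y=j$ and assume $r_1,\dots,r_n\ge r$. Let $N_k$ be the rank of Bob's point in race $k$. The samplers draw their ranks independently of each other and of the races. By the arithmetic–geometric mean inequality,
$$
\mathrm{err}_j\le\mathrm E\prod_{k\le n}e^{-w_{N_k}}\le\frac1n\sum_{k\le n}\mathrm E\,e^{-nw_{N_k}}.
$$

By Lemma 1, each $N_k$ is stochastically dominated by the geometric law with masses
$$
e^{-\lambda(m-1)}-e^{-\lambda m}=\kappa\lambda e^{-\lambda(m-1/2)}.
$$
Let $Q(y)=\lambda y+\frac{2n}M(1-y/M)_+$. Since $w_m$ is nonincreasing, this domination and Jensen's inequality give
$$
\mathrm{err}_j\le\kappa\lambda\sum_{m\ge1}\exp\Bigl(-\int_{m-1}^mQ(y)\,dy\Bigr)\le\kappa\lambda\int_0^\infty e^{-Q(y)}dy.
$$
On $[0,M]$, the function $Q$ is affine and at least $\min\{\lambda M,2n/M\}$. The integral over $(M,\infty)$ is $e^{-\lambda M}/\lambda$. Adding the two parts proves the bound. ∎

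### A.5 Proof of Theorem 5

Throughout, $K$ is large and $\ell=\ln K$.

**Achievability.** Put $\eta=1/(K\ell)$. Mark every point of the processes $\Pi_i$ with its own independent $\mathrm{Exp}(1)$ variables $\xi_1,\dots,\xi_K$. Bob acts as in Section 3. Sampler $k$ gives the point $v\in\Pi_i$ the key $v(\xi_k+\eta)/p_i^{(k)}$ and outputs the label with the smallest key.

By the mapping theorem, the keys of label $i$ form a Poisson process of rate $p_i^{(k)}\mathrm E[(\xi+\eta)^{-1}]$, where $\xi\sim\mathrm{Exp}(1)$. So $X^{(k)}\sim p^{(k)}$. Splitting the expectation at $\xi=1$ shows that the total rate is at most $\mu:=1+\ln(1+K\ell)$.

Condition on $Y=j$, and let $R=\min\{1,\sum_kr_k\}$, which we may assume is positive. Using the marks of Bob's point, put $Z=\min_k(\xi_k+\eta)/r_k$. The minimizing sampler gives that point the key $\tau Z$. Conditioning on Bob's choice only removes competitors, so this sampler selects it with probability at least $e^{-\mu\tau Z}$. Averaging over $\tau$ gives $1-\mathrm{err}_j\ge\mathrm E[(1+\mu Z)^{-1}]$.

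Next,
$$
\Pr[Z>u]=\exp\Bigl(-\sum_k(r_ku-\eta)_+\Bigr)\le e^{-(Ru-K\eta)_+},
$$
so $Z$ is stochastically dominated by $(\xi+K\eta)/R$. With $y=K\eta+1/\mu\le2/\ell$, and since $R\le1$,
$$
1-\mathrm{err}_j\ge\frac R\mu\,\mathrm E\frac1{\xi+y}\ge\frac R\mu\int_y^1\frac{1-u}u\,du\ge R\,\frac{\ln\ell-2}{\mu}.
$$
As $\mu\sim\ell$, this is the required lower bound.

**Converse.** Let $C=\lceil\log_2\ell\rceil$ and $D=\lceil C\ell\rceil$. Consider the scales $n=1,D,D^2,\dots$ with $n\le K$. There are at least $\ell/\ln D$ of them. Fix $a>CK$ divisible by all of them.

At scale $n$, use the planted inputs of A.2 with $b=a/n$. Give the uniform distribution on $A$ to a uniformly random set of $n$ samplers. Give the others a point mass on one additional symbol. The ratios at $J$ sum to one.

Fix the scheme's randomness. Let $w_A(u)$ be the fraction of all $K$ samplers that would output $u$ if given the uniform distribution on $A$. This does not depend on $n$. By a union bound, (6) is at most
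$$
\sum_u\Pr[Y=u]\;\mathrm E\bigl[\min\{1,nw_A(u)\}\mid u\in A\bigr].
$$
Order the symbols so that the second factor is nonincreasing. By Lemma 2(i), replacing $Y$ by $\min B$ can only increase the sum.

Split the expectation according to whether $u$ is among the $Cn$ smallest elements of $A$. By (7), as $N\to\infty$, the part where it is not contributes at most
$$
(1+1/n)^{-Cn}+o(1)\le1/\ell+o(1).
$$
For the other part, use $\Pr[Y=u]\le b/N$ and $\Pr[u\in A]=a/N$. It contributes at most
$$
\mathrm E\sum_{m\le Cn}\min\{1/n,\,w^\downarrow_A(m)\}\le\frac1\ell+\sum_{n/\ell<m\le Cn}\mathrm E\,w_A^\downarrow(m).
$$

Now average over the scheme's randomness. The numbers $\mathrm E\,w_A^\downarrow(m)$ sum to one and do not depend on $n$. The intervals $(n/\ell,Cn]$ are disjoint across scales, so one of them has mass at most $(\ln D)/\ell$. Using that scale and letting $N\to\infty$,
$$
\rho_K\le\frac{2+\ln D}\ell=(1+o(1))\frac{\ln\ln K}{\ln K}.\qquad∎
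$$
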